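# Finite Termination and Its Undecidability for Proximal Gradient Methods in Polyhedral Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point method minimizes a polyhedral convex function in finitely many steps. We ask whether this remains true for the proximal gradient method of Raushan, Ghosh, Anshika and Vetrivel, applied to a set-valued map with $p$ polyhedral convex selections in $\mathbb R^m$. If the values are bounded below, the iterates always have finite length. Finite termination is guaranteed exactly when $p\le2$ or $m=1$. Just beyond either threshold it is undecidable: there are fixed problems with affine selections on a cube, one with $p=3$ and one with $m=2$, for which no algorithm decides whether the method terminates from a given rational point. We also determine the possible limits for rational data. Their coordinates are exactly the weakly computable real numbers, and the coordinates of stationary limits are exactly the computable ones. In particular, a run may have no computable rate of convergence. Finally, a variant with an arbitrarily small tolerance in the partition set terminates at a stationary point for all $p$ and $m$, provided the initial level set is bounded.

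**Keywords:** Set optimization, Lower set-less ordering, Proximal gradient methods, Finite termination, Undecidability.

## 1 Introduction

In set optimization, each decision is judged by a whole set of outcomes. Let $C\subset\mathbb R^m$ be a closed, convex, pointed and solid cone. Two sets are compared through
$$U\preceq^\ell V\iff V\subseteq U+C,\qquad U\prec^\ell V\iff V\subseteq U+\operatorname{int}(C).$$
We study the problem
$$\preceq^\ell\text{-}\min\ H(x),\qquad H(x):=\{h^1(x),\dots,h^p(x)\},\qquad h^j=f^j+g^j,\tag{SOP}$$
where $x\in\mathbb R^n$, each $f^j$ is smooth, and each $g^j$ is proper, closed and $C$-convex.

For $p=m=1$ and polyhedral data bounded below, the proximal method terminates after finitely many steps; see Rockafellar [16] and Ferris [5]. For vector problems ($p=1$), finite termination of proximal schemes is known under sharpness assumptions [2, 14]. Finite algorithms also exist for set-valued maps with a convex polyhedral graph [10]. The graph of $H+C$, however, is a union of convex sets and is generally not convex.

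First-order methods for (SOP) begin with Bouza, Quintana and Tammer [4], who take $g^j=0$ and assume regularity at accumulation points. Raushan, Ghosh, Anshika and Vetrivel [15] introduced the nonsmooth terms and proved an $\mathcal O(1/\sqrt k)$ bound for the shortest of the first $k$ steps, without regularity. Their experiments use polyhedral $g^j$, and they suggest $\ell_1$ terms for further study. This raises the following question.

> *Does the method terminate when all selections are polyhedral? If not, where do its iterates go?*

The question needs the terms $g^j$. With affine $f^j$ and $g^j=0$, only finitely many different steps can occur, so every run with values bounded below is finite.

Our contributions are as follows.

- The iterates have finite length and converge. The step bound improves to $\mathcal O(1/k)$, and this order is sharp (Theorem 3.1, Remark 4.1).
- Termination is guaranteed if and only if $p\le2$ or $m=1$. An infinite run must have a non-regular limit (Theorem 3.2, Example 3.1).
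- Termination is undecidable for $p=3$, and also for $m=2$. The numbers that occur as coordinates of limits, and of stationary limits, are characterized exactly (Theorems 3.3 and 4.1).
- A variant with an enlarged partition set terminates finitely (Theorem 5.1).

Simulating machines by piecewise affine maps is a classical idea [9, 18], and such maps can be represented by parametric linear programs [6]. Non-effective convergence of iterative methods is known when the data are general computable functions [3, 12]. Here the data are finitely many rational numbers, and the simulation must be carried out by a prescribed descent method along a path of finite length.

Section 2 fixes notation and proves two lemmas. Section 3 contains the convergence analysis, Section 4 the undecidability results, and Section 5 the modified method. Section 6 concludes.

## 2 Preliminaries and terminologies

We use the following notation.

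- $[p]:=\{1,\dots,p\}$, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm.
- $u\preceq_Cu'$ means $u'-u\in C$, and $u\prec_Cu'$ means $u'-u\in\operatorname{int}(C)$.
- An element $u\in H(x)$ is *minimal* if no other $u'\in H(x)$ has $u'\preceq_Cu$. It is *weakly minimal* if none has $u'\prec_Cu$.
- $u^x_1,\dots,u^x_{\omega(x)}$ are the minimal elements of $H(x)$, and $I(x):=\{j: h^j(x)\text{ is minimal}\}$.
- $P_x:=\prod_{i=1}^{\omega(x)}\{j:h^j(x)=u_i^x\}$ is the *partition set* [4].
- A point $x$ is a *weakly minimal solution* if no $x'$ satisfies $H(x')\prec^\ell H(x)$.

The following assumption holds throughout.

**Assumption 2.1.** The dual cone $C^*$ is generated by a finite set $\mathcal Z$ of nonzero vectors. Each $f^j$ is affine. The $g^j$ have a common domain $X$, which is a nonempty polyhedron. For $z\in\mathcal Z$, each $z^\top g^j$ is a maximum of finitely many affine functions on $X$.

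Put $\phi(u):=\max_{z\in\mathcal Z}z^\top u$ and $\xi(U):=\min_{u\in U}\phi(u)$. The function $\phi$ is sublinear. It is nonpositive exactly on $-C$ and negative exactly on $-\operatorname{int}(C)$. For $C=\mathbb R^m_+$ we take $\phi(u)=\max_iu_i$.

Fix $l>0$. For $x\in X$ and any $a\in[p]^{\omega(x)}$, define
$$F_a(x,v):=\max_{i\in[\omega(x)]}\phi\big(h^{a_i}(x+v)-u^x_i\big),$$
with value $+\infty$ if $x+v\notin X$. Let
$$v_a(x):=\arg\min_v\Big\{F_a(x,v)+\tfrac l2\|v\|^2\Big\},\qquad t_a(x):=-F_a(x,v_a(x)).$$

As in [15, Theorem 3.1], $x$ is *stationary* if $v_a(x)=0$ for all $a\in P_x$. By convexity, this means that $F_a(x,\cdot)\ge0$ for all $a\in P_x$. Since $F_a(x,v)<0$ implies $H(x+v)\prec^\ell H(x)$, every weakly minimal solution is stationary.

For affine $f^j$, the linearization used in [15] is exact. Every $l>0$ is then admissible, and the Armijo test accepts the unit step. With zero stopping tolerance, both methods of [15] reduce to the following one.

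> **Algorithm 1**
>
> **Step 0.** Choose $x^0\in X$ and set $k:=0$.
>
> **Step 1.** Find a minimizer $(a^k,v^k)$ of $F_a(x^k,v)+\frac l2\|v\|^2$ over $P_{x^k}\times\mathbb R^n$.
>
> **Step 2.** If $v^k=0$, stop. Otherwise set $x^{k+1}:=x^k+v^k$, increase $k$, and return to Step 1.

The algorithm stops exactly at stationary points. We write $t_k:=t_{a^k}(x^k)$ and extend a finite run as a constant sequence.

**Lemma 2.1.** *There are $\kappa,\vartheta>0$, depending only on $H$ and $\mathcal Z$, with the following properties. Let $x\in X$, $a\in[p]^{\omega(x)}$, $v=v_a(x)$ and $t=t_a(x)$.*

(i) *$l\|v\|^2\le t+F_a(x,0)$.*

(ii) *If $l\|v\|<\vartheta$, then $v$ minimizes $F_a(x,\cdot)$.*

(iii) *If $a\in P_x$, then $\|v\|\le\kappa t$.*

*Proof.* The function $F:=F_a(x,\cdot)$ is a maximum of affine functions plus the indicator of $X-x$. Its slopes and constraint normals belong to finite sets that do not depend on $x$ or $a$. Optimality gives $-lv\in\partial F(v)$, and the subgradient inequality at $0$ is (i).

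The set $\partial F(v)$ is the convex hull of some of the slopes plus the cone generated by some of the normals. There are finitely many such sets, and all are closed. Choose $\vartheta>0$ smaller than the distance from $0$ to each one that does not contain $0$. Then $l\|v\|<\vartheta$ forces $0\in\partial F(v)$, which proves (ii).

If $a\in P_x$, then $F(0)=0$ and $t\ge0$. The vector $v$ has least norm in the polyhedron $\{F\le-t\}$. The origin violates each defining inequality of this polyhedron by at most $t$. Hoffman's bound [8] states that the distance to a nonempty polyhedron is at most a constant times the largest violation, and the constant depends only on the coefficient matrix. Only finitely many matrices occur, so (iii) follows. ∎

To compare distant iterates, we use a scalarization of the set relation of the type studied in [7]:
$$\Phi(x,x'):=\max_{j\in[p]}\min_{j'\in[p]}\phi\big(h^{j'}(x')-h^j(x)\big).$$

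**Lemma 2.2.** *Let $x^k\in X$, $t_k\ge0$ and $a^k\in[p]^{\omega(x^k)}$ satisfy $F_{a^k}(x^k,x^{k+1}-x^k)\le-t_k$ for all $k$. Then*
$$\xi(H(x^{k+1}))\le\xi(H(x^k))-t_k.\tag{1}$$
*If $\bar x$ is an accumulation point of $\{x^k\}$, then $\delta_k:=\sum_{i\ge k}t_i$ is finite and*
$$\Phi(x^k,\bar x)\le-\delta_k\quad\text{for all }k.\tag{2}$$

*Proof.* Every $h^j(x^k)$ lies in some $u_i^{x^k}+C$. Hence $\Phi(x^k,x^{k+1})\le-t_k$. Subadditivity of $\phi$ gives
$$\xi(H(x'))\le\xi(H(x))+\Phi(x,x'),\qquad\Phi(x,x'')\le\Phi(x,x')+\Phi(x',x'').$$
The first inequality yields (1). The second yields $\Phi(x^k,x^{k'})\le-\sum_{k\le i<k'}t_i$. Since $X$ is closed and $\Phi$ is continuous on $X\times X$, (2) follows along a subsequence. ∎

We also need two notions from computability. A real number $\gamma$ is *computable* if some computable sequence of rationals satisfies $|\gamma_k-\gamma|\le2^{-k}$. It is *weakly computable* [1] if it is the limit of a computable sequence of rationals with $\sum_k|\gamma_{k+1}-\gamma_k|<\infty$. The sum of $4^{-i}$ over the indices $i\geq1$ of halting Turing machines is weakly computable but not computable; examples of this kind go back to Specker [19].

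A run is *rational* if $l$, $x^0$, $\mathcal Z$ and the coefficients describing $X$ and the functions $z^\top h^j$ are rational, and ties in Step 1 are broken by a computable rule.

## 3 Convergence and termination analysis

In this section $\{x^k\}$ is generated by Algorithm 1, under the following assumption.

**Assumption 3.1.** The quantity $\Xi:=\xi(H(x^0))-\inf_k\xi(H(x^k))$ is finite.

This follows from [15, Assumption 5.1]. It also holds if the level set $\mathcal L:=\{x\in X:H(x)\preceq^\ell H(x^0)\}$ is bounded.

**Theorem 3.1.** *We have $\sum_k\|v^k\|\le\kappa\Xi$. Consequently, $\{x^k\}$ converges to some $\bar x\in X$, and*
$$\|x^k-\bar x\|\le\kappa\delta_k,\qquad\min_{0\le k<\hat k}\|v^k\|\le\frac{\kappa\Xi}{\hat k}.$$

*Proof.* By (1), $\sum_kt_k\le\Xi$. Apply Lemma 2.1(iii). ∎

A selection may increase while it is dominated. Nevertheless, the selections that are minimal at $\bar x$ approach their limits from above.

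**Lemma 3.1.** *For all large $k$ and all $j\in I(\bar x)$, we have $\phi(h^j(\bar x)-h^j(x^k))\le-\delta_k$.*

*Proof.* By (2), for each $k$ some $j'$ satisfies $\phi(h^{j'}(\bar x)-h^j(x^k))\le-\delta_k\le0$. If $h^{j'}(\bar x)\ne h^j(\bar x)$, then $\phi(h^{j'}(\bar x)-h^j(\bar x))>0$ by minimality. By continuity, such a $j'$ cannot occur for large $k$. ∎

**Theorem 3.2.** *Algorithm 1 terminates in each of the following cases:*

(i) *every weakly minimal element of $H(\bar x)$ is minimal;*

(ii) *$m=1$;*

(iii) *$p\le2$.*

Condition (i) is the first of the two regularity conditions in [4].

*Proof.* Since $v^k\to0$, Lemma 2.1(ii) shows that $v^k$ minimizes $F_{a^k}(x^k,\cdot)$ for all large $k$.

(i) If $j\notin I(\bar x)$, then $h^j$ is strictly dominated at $\bar x$, and hence near $\bar x$. Thus $I(x^k)\subseteq I(\bar x)$ for large $k$. Lemma 3.1 gives
$$-t_k\le F_{a^k}(x^k,\bar x-x^k)\le-\delta_k=-t_k-\delta_{k+1}.$$
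Therefore $t_{k+1}=0$, and so $v^{k+1}=0$.

(ii) Condition (i) holds automatically if $m=1$. The same is true if $p=1$.

(iii) Let $p=2$ and suppose that the run is infinite. Let $A_k$ be the set of entries of $a^k$. For large $k$, the minimizing property of $v^k$ implies that
$$\text{no }x'\in X\text{ satisfies }h^j(x')\prec_Ch^j(x^{k+1})\text{ for all }j\in A_k.\tag{3}$$
The next step strictly decreases $h^j$ for every $j\in A_{k+1}$. Hence $A_k\not\subseteq A_{k+1}$. It follows that the sets $A_k$ eventually alternate between $\{1\}$ and $\{2\}$.

Take a large $k$ with $A_k=A_{k+2}=\{1\}$ and $A_{k+1}=\{2\}$. A unique minimal element lies below every element of the set, so
$$h^1(x^{k+2})\preceq_Ch^2(x^{k+2})\prec_Ch^2(x^{k+1})\preceq_Ch^1(x^{k+1}).$$
This contradicts (3). ∎

**Example 3.1.** Let $X=\mathbb R$, $C=\mathbb R^2_+$ and
$$h^1(x)=(6|x|+3x,\ 8-x),\qquad h^2(x)=h^1(-x),\qquad h^3(x)=(6|x|,\ 6|x|).$$
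Take $x=-s$ with $0<s\le\min\{1,5/(6l)\}$. The three values are $(3s,8+s)$, $(9s,8-s)$ and $(6s,6s)$, so $I(x)=\{1,3\}$.

Near $v=6s/5$ we have $F_a(x,v)=\max\{9v-12s,-v\}$. Its subdifferential at $v=6s/5$ is $[-1,9]$, which contains $-lv$. The next iterate is therefore $s/5$. By symmetry, $x^k=(-1/5)^kx^0$ for $x^0=-s$, and the run is infinite although $\xi\circ H\ge0$.

One may add unused variables, repeat an objective coordinate, and add copies of the dominated selection $h^3+\mathbf 1$. Hence termination can fail for all $n\ge1$, $m\ge2$ and $p\ge3$.

We next restrict the possible limits.

**Theorem 3.3.** *In a rational run, every coordinate of $\bar x$ is weakly computable. If $\bar x$ is stationary, every coordinate is computable.*

*Proof.* Each $v_a(x^k)$ is determined by a convex quadratic program with rational data. It is therefore rational and can be computed exactly. So $\{x^k\}$ is a computable rational sequence, and the first claim follows from Theorem 3.1.

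Let $\bar x$ be stationary and fix $a\in P_{\bar x}$. Consider the merit function (cf. [20])
$$\Gamma(x):=-\inf_{x'\in X}\max_i\phi\big(h^{a_i}(x')-h^{a_i}(x)\big).$$
Stationarity gives $\Gamma(\bar x)=0$. Subadditivity then gives
$$0\le\Gamma(x^k)\le\max_i\phi\big(h^{a_i}(x^k)-h^{a_i}(\bar x)\big)\to0.$$
Taking $x'=\bar x$ and using Lemma 3.1, we find $k_0$ such that
$$\|x^k-\bar x\|\le\kappa\delta_k\le\kappa\,\Gamma(x^k)\quad\text{for all }k\ge k_0.$$
Each $\Gamma(x^k)$ is the value of a rational linear program. A program that contains $a$, $k_0$ and $\lceil\kappa\rceil$ as constants can thus approximate $\bar x$ to any accuracy, by iterating until this bound is small enough. ∎

## 4 Undecidability and characterization of limits

The main result shows that Theorem 3.3 cannot be improved, even for a single problem with affine selections.

**Theorem 4.1.** *There are two instances of (SOP), one with $p=3$ and one with $m=2$, in which $C=\mathbb R^m_+$, each $f^j$ is affine with rational coefficients, and each $g^j$ is the indicator of $X=[0,1]^n$. For either instance and every rational $l\in(0,1]$, the following statements hold as $x^0$ ranges over the rational points of $X$.*

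(i) *It is undecidable whether Algorithm 1 terminates. This remains so for initial points from which the iterates are known to converge linearly to a weakly minimal solution.*

(ii) *It is undecidable whether the limit is stationary.*

(iii) *The first coordinates of the limits are exactly the weakly computable numbers in $[0,1]$.*

(iv) *The first coordinates of the stationary limits are exactly the computable numbers in $[0,1]$. Each of them occurs at a limit that is a weakly minimal solution.*

Larger values of $l$ are covered by rescaling $H$, and numbers outside $[0,1]$ by translating $X$.

The proof has three parts. We encode a machine step by a convex map, make Algorithm 1 evaluate that map, and then choose the machine.

### 4.1 Encoding a counter machine

A *machine* has a finite state set $\mathcal S$, including a halting state, and counters $c\in\{0,1,2,\dots\}^d$. Let $\zeta(c)\in\{0,1\}^d$ have entry $1$ exactly where $c_i=0$.

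For each non-halting state $s$ and each $\zeta\in\{0,1\}^d$, the machine prescribes a next state $s'$ and an increment $\Delta\in\{-1,0,1,2\}^d$. We require $\Delta_i\ge0$ whenever $\zeta_i=1$. The configuration $(s,c)$ moves to $(s',c+\Delta)$ according to the pair $(s,\zeta(c))$.

Each non-halting state also carries a factor $\theta_s\in\{\frac12,2\}$ and a digit $\sigma_s\in\{-1,0,1\}$. For the halting state we put $\theta_s=\sigma_s=0$.

The *code* of $(s,c)$ at *scale* $\lambda>0$ is
$$[s,c,\lambda]:=\lambda\big(\mathbf e_s,\ (2^{-c_i})_{i\in[d]},\ \zeta(c)\big)\in\mathbb R^N,\qquad N:=|\mathcal S|+2d,$$
where $\mathbf e_s$ is a standard unit vector. Its entries lie in $[0,\lambda]$, and its $\ell_1$ norm is at most $(2d+1)\lambda$.

For an arbitrary $w=(q,\alpha,\beta)\in\mathbb R^{\mathcal S}\times\mathbb R^d\times\mathbb R^d$, put $\Lambda(w):=\sum_sq_s$. On codes, $\Lambda$ is the scale.

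**Lemma 4.1.** *There is a map $T:\mathbb R^N\to\mathbb R^N_+$, each of whose components is a maximum of finitely many rational linear forms, such that*
$$T([s,c,\lambda])=[s',c+\Delta,\theta_s\lambda]$$
*for non-halting $s$, and $T([s,c,\lambda])=0$ for the halting state.*

*Proof.* For each non-halting $s$ and each $\zeta$, define the linear maps
$$\mu_{s,\zeta}(w):=\Lambda(w)-q_s+\sum_{\zeta_i=0}\beta_i+\sum_{\zeta_i=1}(\Lambda(w)-\beta_i),$$
$$W_{s,\zeta}(w):=\theta_s\Big(\Lambda(w)\mathbf e_{s'},\ (2^{-\Delta_i}\alpha_i)_i,\ \big(2^{1-\Delta_i}\alpha_i-\Lambda(w)\big)_i\Big).$$
With componentwise maxima, set
$$T(w):=\max\Big\{0,\ \max_{s,\zeta}\big(W_{s,\zeta}(w)-6\mu_{s,\zeta}(w)\mathbf 1\big)\Big\}.$$

Let $w$ be a code at scale $\lambda$. Every entry of every $W_{s,\zeta}(w)$ is at most $6\lambda$. Moreover, $\mu_{s,\zeta}(w)=0$ if $(s,\zeta)$ matches the state and zero pattern of $w$, and $\mu_{s,\zeta}(w)\ge\lambda$ otherwise. Thus $T(w)$ is the positive part of the matching $W_{s,\zeta}(w)$, and it is $0$ in the halting state.

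The first two blocks are clearly correct. The third is correct because, for an integer $c'\ge0$, the positive part of $2^{1-c'}-1$ is $1$ if $c'=0$ and $0$ otherwise. ∎

### 4.2 Construction of the set-valued maps

Let $n:=2+2N$ and write $x=(y,r,w^1,w^2)\in X=[0,1]^n$. The code will move back and forth between $w^1$ and $w^2$. The coordinate $y$ collects output, and $r$ is a reservoir that is spent when the scale grows. Define
$$Y(w):=\sum_s\sigma_sq_s,\qquad R(w):=2\sum_{s:\,\theta_s=2}q_s,\qquad S(w):=\big(Y(w),-R(w),-w,T(w)\big).$$
The vector $S(w)$ is the step that we want at $(y,r,w,0)$.

Let $G\ge1$ be an integer Lipschitz constant of $S$ for the $\ell_1$ norms. For $v=(v_y,v_r,-\hat w,\tilde w)\in\mathbb R^n$, put
$$\Psi(v):=\|v-S(\hat w)\|_1+\mathbf 1^\top T(\hat w)-2G\,\mathbf 1^\top\hat w.$$
Since $|b-b'|+b'=\max\{b,2b'-b\}$ for real $b,b'$, we can rewrite this as
$$\Psi(v)=|v_y-Y(\hat w)|+|v_r+R(\hat w)|+\sum_{i=1}^N\max\{\tilde w_i,\,2T_i(\hat w)-\tilde w_i\}-2G\,\mathbf 1^\top\hat w.$$
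By Lemma 4.1, $\Psi=\max_{\iota\in[J]}\psi_\iota$ for finitely many rational linear forms $\psi_\iota$.

Let $\pi$ exchange the blocks $w^1$ and $w^2$. Define
$$\tau(x):=r+\Lambda(w^1)+\Lambda(w^2),\qquad\chi(x):=\Lambda(w^1)-\Lambda(w^2),\qquad K:=2G(2d+1).$$
Choose an integer $M$ such that $M+\psi_\iota>8K\tau$ on $X$ for every $\iota$.

**The instance with $p=3$** has $m=J+1$ and, on $X$,
$$h^1:=\big(K(8\tau-\chi),\ M+\psi_1,\dots,M+\psi_J\big),\qquad h^2:=h^1\circ\pi,\qquad h^3:=8K\tau\,\mathbf 1.\tag{4}$$

**The instance with $m=2$** has the $3J$ selections
$$h^{j,\iota}:=\big(h^j_1+\iota M',\ h^j_{1+\iota}-\iota M'\big),\qquad j\in[3],\ \iota\in[J],\tag{5}$$
where $M'$ is an integer larger than $2\max_{j}\max_{x\in X}\|h^j(x)\|_\infty$.

**Proposition 4.1.** *For both instances and every $l\in(0,1]$, the following statements hold.*

(i) *Let $w$ be a code and $x=(y,r,w,0)$. If $x$ and $x+S(w)$ lie in $X$, then Algorithm 1 moves from $x$ to $x+S(w)$, and from $\pi x$ to $\pi(x+S(w))$.*

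(ii) *The point $(y,0,0,0)$ is a weakly minimal solution. For $r>0$, the point $(y,r,0,0)$ is not stationary, and Algorithm 1 moves from it to $(y,0,0,0)$.*

*Proof.* We first identify the minimal elements in (4). Suppose that $\chi(x)>0$. Then $h^1(x)$ has the strictly smallest first coordinate, $h^3(x)$ is strictly smallest in every other coordinate, and $h^3(x)$ dominates $h^2(x)$. Thus $I(x)=\{1,3\}$. The partition set is a singleton, and for $x+v\in X$ its function $F_a(x,v)$ equals
$$F(v)=\max\{K(8\tau-\chi)(v),\ 8K\tau(v),\ \Psi(v)\}.\tag{6}$$
The case $\chi(x)<0$ is symmetric under $\pi$. If $\chi(x)=0$, then $I(x)=\{3\}$ and $F(v)=8K\tau(v)$.

In (5), selections with different $\iota$ are incomparable. For each fixed $\iota$, the comparisons above still apply. Hence the partition set is again a singleton and $F$ is the same function. The two instances therefore have identical iterates.

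(i) Let $w=[s,c,\lambda]$ and $v^*:=S(w)$. Since $\chi(x)=\lambda>0$, formula (6) applies. Checking the cases $\theta_s=0,\frac12,2$ gives
$$\tau(v^*)=(\theta_s-1)\lambda-R(w)\le-\lambda/2,\qquad-\chi(v^*)=(1+\theta_s)\lambda\le3\lambda.$$
So the first two terms of (6) are at most $-K\lambda$ at $v^*$. On the other hand, $\Psi(v^*)\ge-2G\|w\|_1\ge-K\lambda$. Therefore $F(v^*)=\Psi(v^*)$.

Now let $v=(v_y,v_r,-\hat w,\tilde w)$ satisfy $x+v\in X$. Then $w-\hat w\ge0$, so $\mathbf 1^\top(w-\hat w)=\|w-\hat w\|_1$. Using the Lipschitz bound twice, we obtain
$$\begin{aligned}F(v)-F(v^*)&\ge\|v-S(\hat w)\|_1+\mathbf 1^\top\big(T(\hat w)-T(w)\big)+2G\|w-\hat w\|_1\\&\ge\|v-S(\hat w)\|_1+G\|w-\hat w\|_1\\&\ge\|v-v^*\|_1.\end{aligned}$$
Both $x$ and $x+v^*$ lie in the unit cube, so $\|v^*\|_\infty\le1$. Consequently,
$$\tfrac l2\|v\|^2-\tfrac l2\|v^*\|^2\ge l\,(v^*)^\top(v-v^*)\ge-\|v-v^*\|_1.$$
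Adding the two estimates shows that $v^*$ solves the subproblem, whose solution is unique. The claim for $\pi x$ follows by symmetry.

(ii) On $X$ we have $|\chi|\le\tau$. Hence all first coordinates in (4) are nonnegative, and all first coordinates in (5) are at least $M'$. These bounds are attained at $(y,0,0,0)$, so the image of this point cannot be strictly dominated.

At $(y,r,0,0)$, the subproblem minimizes the separable function $8K\tau(v)+\frac l2\|v\|^2$ over a box. Since $8K\ge lr$, its solution is $(0,-r,0,0)$. ∎

Start from $x^0=(y_0,r_0,[s_0,c^0,\lambda_0],0)$. By Proposition 4.1, Algorithm 1 performs one machine step per iteration, with
$$\lambda_{k+1}=\theta_{s_k}\lambda_k,\qquad y_{k+1}=y_k+\sigma_{s_k}\lambda_k,\qquad r_{k+1}=\begin{cases}r_k-2\lambda_k&\text{if }\theta_{s_k}=2,\\r_k&\text{otherwise,}\end{cases}\tag{7}$$
as long as these three numbers stay in $[0,1]$. All these steps are nonzero. If the machine halts, the code is erased, the reservoir is emptied, and the algorithm stops.

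**Remark 4.1.** Consider a machine that alternates between two states with factors $2$ and $\frac12$ and digit $0$. Start with $r_0=1$ and $\lambda_0=\epsilon\le\frac12$. The first $2\lfloor1/(2\epsilon)\rfloor$ steps all have length at least $\epsilon$, while $\kappa\Xi$ is bounded independently of $\epsilon$. So the order $1/\hat k$ in Theorem 3.1 is sharp as a bound uniform in $x^0$.

### 4.3 A universal machine

Let $U(\nu,i)$ be the output of the $\nu$-th program on input $i$, in a standard enumeration of the partial recursive functions. Through a fixed computable coding, we read each output either as "halt" or as a pair $(\sigma_i,e_i)$ with $\sigma_i\in\{-1,0,1\}$ and an integer $e_i\ge1$.

We use two standard facts. First, counter machines compute every partial recursive function [11]. Second, by Kleene's recursion theorem [17], for every partial recursive $V$ there is $\nu$ with $U(\nu,\cdot)=V(\nu,\cdot)$.

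The machine below shrinks while it computes, counts how far it has shrunk, and grows back before writing. Arbitrarily long computations then require only a bounded path length.

**Lemma 4.2.** *There is a machine that, started at scale $\frac12$ with $\nu$ in its first counter and $0$ in the others, works in stages $i=0,1,\dots$ as follows.*

- *If $U(\nu,i)$ is undefined, it runs forever with factor $\frac12$ and digit $0$.*
- *If $U(\nu,i)$ is "halt", it reaches the halting state using only factor $\frac12$ and digit $0$.*
- *If $U(\nu,i)=(\sigma_i,e_i)$, then under (7) the stage adds $\sigma_i2^{-e_i}$ to $y$ and removes from $r$ an amount*
$$\rho_i\in[2^{-e_i},\,2^{1-e_i}).\tag{8}$$
*During this stage the scale is at most $\max\{2^{-e_{i-1}-1},2^{-e_i}\}$, where $e_{-1}:=0$.*

*Proof.* The machine stores $\nu$, $i$ and $e_{i-1}$. It also has workspace and a special counter $D$. Stage $i$ begins at scale $2^{-e_{i-1}-1}$ with $D=0$ and has three phases.

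*Computing.* Using states with factor $\frac12$ and digit $0$, the machine evaluates $U(\nu,i)$ and halts if so instructed. Otherwise it keeps $\sigma_i$ in its finite control, updates its stored data, and counts a workspace counter down from $|e_i-e_{i-1}|$.

Each step of this phase adds $1$ to $D$, except for the $|e_i-e_{i-1}|$ countdown steps. These add $0$ if $e_i>e_{i-1}$ and $2$ if $e_i<e_{i-1}$. If the phase takes $k_i$ steps, it ends with $D=k_i-(e_i-e_{i-1})\ge0$ and with scale
$$2^{-e_{i-1}-1-k_i}=2^{-e_i-1-D}.$$

*Growing.* The machine enters a state with factor $2$ and digit $0$. If $D>0$, it decrements $D$ and stays there. If $D=0$, it leaves. For entry value $D$, this takes $D+1$ steps and raises the scale to $2^{-e_i}$. The reservoir loses $2\sum_{j=1}^{D+1}2^{-e_i-j}$, which satisfies (8).

*Writing.* The machine makes one step from a state with factor $\frac12$ and digit $\sigma_i$, leaving $D=0$. This adds $\sigma_i2^{-e_i}$ to $y$ and begins the next stage at scale $2^{-e_i-1}$. ∎

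*Proof of Theorem 4.1.* Apply (4) and (5) to the machine of Lemma 4.2. Its scale never exceeds $\frac12$, so (7) is valid as long as $y$ and $r$ stay in $[0,1]$. Since $X$ is compact, Assumption 3.1 holds. Theorem 3.3 thus gives one inclusion in each of (iii) and (iv).

*Parts (i) and (ii).* Given a Turing machine $\mathcal T$, compute an index $\nu$ such that $U(\nu,0)$ is "halt" if $\mathcal T$ halts and is undefined otherwise. Take $y_0=0$.

With $r_0=0$, we have $\|x^k\|_\infty\le2^{-k-1}$ in both cases, and the limit $0$ is a weakly minimal solution. The run terminates if and only if $\mathcal T$ halts. This proves (i).

With $r_0=1$, the limit is $0$ if $\mathcal T$ halts. Otherwise it is the non-stationary point $(0,1,0,0)$. This proves (ii).

*Part (iv).* Let $\gamma\in[0,1]$ be computable, and take $y_0=\frac12$ and $r_0=1$. Even stages will write $\gamma$, and odd stages will drain the reservoir. Before stage $2j$ we maintain
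$$|\gamma-y|\le2^{-j-1},\qquad r\ge2^{-j}.\tag{9}$$

At stage $2j$, take $e_{2j}=j+2$ and compute a rational $\gamma'$ with $|\gamma'-\gamma|\le2^{-j-3}$. Put $\sigma_{2j}=0$ if $|\gamma'-y|\le2^{-j-3}$, and $\sigma_{2j}=\operatorname{sign}(\gamma'-y)$ otherwise. After this stage, $|\gamma-y|\le2^{-j-2}$. By (8), the surplus $\varepsilon_j:=r-2^{-j-1}$ then lies in $(0,1)$.

At stage $2j+1$, take digit $0$ and the exponent $e$ with $\varepsilon_j/4<2^{-e}\le\varepsilon_j/2$. By (8), this stage removes between $\varepsilon_j/4$ and $\varepsilon_j$ from $r$. Hence (9) holds for $j+1$, and
$$\varepsilon_{j+1}\le\tfrac34\varepsilon_j+2^{-j-2}.$$

These choices refer to the current value of $r$, which depends on the running time of the program itself. To justify them, define $V(\nu,i)$ by simulating the first $i$ stages of the machine on input $\nu$, computing $y$ and $r$ from (7), and returning the choice just described. The recursion theorem gives $\nu$ with $U(\nu,\cdot)=V(\nu,\cdot)$. By induction on $i$, all its values are defined and (9) holds.

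The coordinate $y$ stays in $[0,1]$ because $\sum_{j\ge0}2^{-j-2}=\frac12$. Moreover, $\varepsilon_j\to0$, so $r\to0$ and $e_i\to\infty$. The iterates therefore converge to $(\gamma,0,0,0)$, which is a weakly minimal solution by Proposition 4.1(ii).

*Part (iii).* In view of (iv), it remains to treat a weakly computable $\gamma\in(0,1)$ that is not computable. Take a computable rational sequence $\gamma_k\to\gamma$ of finite total variation. Changing each $\gamma_k$ by at most $2^{-k}$, we may assume that its terms are dyadic. After discarding finitely many terms, its total variation is less than $\min\{\gamma,1-\gamma\}$.

Expand each difference $\gamma_{k+1}-\gamma_k$ in binary, with its sign. Since $\gamma$ is irrational, this gives an infinite computable sequence $(\sigma_i,e_i)$ such that
$$\gamma=\gamma_0+\sum_i\sigma_i2^{-e_i},\qquad\sum_i2^{-e_i}<\min\{\gamma,1-\gamma\}\le\tfrac12.$$
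Let $\nu$ be an index of this sequence, and take $y_0=\gamma_0$ and $r_0=1$. All partial sums lie in $[0,1]$. By (8), the reservoir loses less than $1$ in total. Hence (7) holds forever and $y_k\to\gamma$. ∎

**Corollary 4.1.** *For each instance of Theorem 4.1 there is a rational initial point whose iterates converge to a point $\bar x$, but no computable sequence of positive rationals $b_k\to0$ satisfies $\|x^k-\bar x\|=\mathcal O(b_k)$.*

*Proof.* In Theorem 4.1(iii), choose a number that is not computable. Since the iterates are computable, such a bound would allow us to compute it. ∎

This does not conflict with the bounds in [15] or in Theorem 3.1, which measure the steps $v^k$. It shows that those bounds cannot be turned into a computable bound on the distance to the limit.

**Remark 4.2.** The indicator can be replaced by the finite $\ell_1$ term $g^j(x)=\varrho(\|x\|_1+\|x-\mathbf 1\|_1)\mathbf 1$ with a large integer $\varrho$. The expression in parentheses equals $n$ plus twice the $\ell_1$ distance to the cube. If $x$ lies in the cube, projecting $x+v$ onto the cube therefore increases neither $F_a(x,v)$ nor $\|v\|$. All runs that start in the cube are unchanged.

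## 5 Proximal gradient method with an enlarged partition set

In the infinite runs above, a selection is ignored as soon as it is dominated, however narrowly, and a minimal element can be improved only through a selection that equals it. We now relax this rule. For $\eta\ge0$, define
$$P^\eta_x:=\prod_{i=1}^{\omega(x)}\big\{j:\phi(h^j(x)-u^x_i)\le\eta\big\}=\{a:F_a(x,0)\le\eta\}.$$
Note that $P_x^0=P_x$. Tolerances in active sets are a classical protection against jamming [21] and are also used in difference-of-convex programming [13].

> **Algorithm 2**
>
> **Step 0.** Choose $x^0\in X$ and $\eta>0$, and set $k:=0$.
>
> **Step 1.** Find $a^k$ maximizing $t_a(x^k)$ over $a\in P^\eta_{x^k}$. Put $t_k:=t_{a^k}(x^k)$.
>
> **Step 2.** If $t_k=0$, stop. Otherwise set $x^{k+1}:=x^k+v_{a^k}(x^k)$, increase $k$, and return to Step 1.

**Theorem 5.1.** *Suppose that $\mathcal L$ is bounded. For every $\eta>0$ and $l>0$, Algorithm 2 satisfies $H(x^{k+1})\prec^\ell H(x^k)$ at each step and terminates at a stationary point.*

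*Proof.* Since $P_x\subseteq P_x^\eta$, Lemma 2.1(i) gives $t_k\ge0$. If $t_k=0$, the same inequality gives $v_a(x^k)=0$ for all $a\in P_{x^k}$, so $x^k$ is stationary. If $t_k>0$, then $H(x^{k+1})\prec^\ell H(x^k)$.

Suppose that the run is infinite. It stays in $\mathcal L$, so a subsequence converges to some $\bar x$. By Lemma 2.2, $t_k\to0$, and for each $k$ there is $b^k\in[p]^{\omega(x^k)}$ with
$$F_{b^k}(x^k,\bar x-x^k)\le-\delta_k.$$
Subadditivity of $\phi$ gives
$$F_{b^k}(x^k,0)\le\varepsilon_k:=\max_j\phi\big(h^j(x^k)-h^j(\bar x)\big).$$

Along the subsequence, $\varepsilon_k\to0$. Hence eventually $b^k\in P^\eta_{x^k}$, and so $t_{b^k}(x^k)\le t_k$. Lemma 2.1(i) then yields $l\|v_{b^k}(x^k)\|^2\le t_k+\varepsilon_k\to0$.

By Lemma 2.1(ii), $v_{b^k}(x^k)$ minimizes $F_{b^k}(x^k,\cdot)$ for large $k$ in the subsequence. Therefore
$$t_k\ge t_{b^k}(x^k)\ge\delta_k\ge t_k+t_{k+1},$$
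which contradicts $t_{k+1}>0$. ∎

On the instances of Theorem 4.1, every partition set is a singleton, so the same scheme with $\eta=0$ is Algorithm 1. Its termination is thus undecidable for $\eta=0$ and guaranteed for every $\eta>0$. The price is up to $p^{\omega(x^k)}$ convex subproblems per iteration.

## 6 Conclusion and future scope

For polyhedral selections with values bounded below, the proximal gradient method always converges along a path of finite length (Theorem 3.1). It terminates for at most two selections or a single objective (Theorem 3.2). With three selections, or with two objectives, termination is undecidable, and every limit coordinate allowed by Theorem 3.3 occurs (Theorem 4.1). On bounded level sets, an enlarged partition set restores finite termination (Theorem 5.1).

The construction uses exact arithmetic and a large fixed dimension. We do not know whether termination is undecidable when $p=3$ and $m=2$ hold simultaneously; Example 3.1 shows only that it can fail. An iteration bound for Algorithm 2 also remains open.
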